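# Weakly Supervised AUC Optimization at the Minimax Rate: An Effective Sample Size Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many forms of weak supervision provide sets that mix two classes in unknown proportions. For two such sets, Xie et al. bounded the excess AUC risk by $1/a$ times the supervised rate, where $a$ is the gap between the proportions. Later work extended the bound to $m$ ordered sets. We replace these bounds by minimax rates. First, when only the order of the proportions is known, the minimax excess risk is of order $\min\{1,((d+\sqrt{d\kappa})/V)^{1/2}\}$. Here $d$ is the VC dimension of the level sets, $V=\sum_i n_i(\theta_i-\bar\theta)^2$, and $\kappa$ is an explicit count of scales, at most $2+\log_2 m$ for sets of equal size. No fixed weighting of pairwise risks attains this rate in general. Second, for two noisily labeled sets of size $n$ and an arbitrary function class, the minimax excess risk of proper learning is of the order of the worst-case Rademacher complexity at sample size $a^2n$. For rich classes this improves the factor $1/a$ polynomially. The constants in both results are universal.

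**Index Terms**—AUC optimization, weakly supervised learning, minimax rates.

## 1 Introduction

The area under the ROC curve (AUC) is the probability that a model scores a random positive instance above a random negative one. It suits weak supervision because mixing the two classes changes it only by an affine map.

Xie et al. [1] used this fact to treat noisy label, positive-unlabeled, multi-instance and semi-supervised learning in one framework, WSAUC. For a kernel class and two sets whose proportions differ by $a$, their main guarantee [1, Theorem 8] is an excess risk of order
$$\frac1a\sqrt{\frac1{n_1}+\frac1{n_2}}.$$
They also give a three-set version [1, Theorem 9]. The strongest extension we know [2] allows $m$ sets whose proportions are unknown but ordered.

Two questions remain. The bounds for several sets are never better than the bound for the best single pair, so they do not say what pooling can achieve. It is also unclear whether the factor $1/a$ is the true cost of contamination for general classes.

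In this work, we give matching upper and lower bounds for both questions.

1. For any number of ordered sets of any sizes, we determine the minimax excess risk (Theorems 6 and 9, Corollary 10). The result covers the true AUC over every class whose level sets have finite VC dimension at least two, and it covers the kernel ball. It can improve the bound of [2] by a factor of order $\sqrt m$.
2. For two noisily labeled sets and every function class, contamination multiplies the sample size by $a^2$ (Theorem 13). For Lipschitz scorers in dimension $p\ge3$, the sample size guaranteeing excess risk $\varepsilon$ drops from $(a\varepsilon)^{-p}$ to the optimal $a^{-2}\varepsilon^{-p}$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the estimator, which Section 5 analyzes. Section 6 treats arbitrary classes, and Section 7 concludes.

## 2 Related Work

The affine relation between clean and contaminated AUC is due to Menon et al. [4], and was extended to symmetric losses in [5]. Charoenphakdee et al. [3] bounded the two-set excess risk of a general class by its Rademacher complexity divided by $a$. Comparing two sets through a third, as we do below, comes from Xie and Li [6]. Agarwal and Roth [9] studied the learnability of bipartite ranking, and VC conditions on level sets appear in [10].

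For classification with known proportions, Scott and Zhang [7] pair the sets and weight each pair by its signal-to-noise ratio. Wu et al. [8] estimate the proportions from one known order relation. We do not estimate them, since they need not be identifiable in our model.

The closest ideas for ordered sets come from order-restricted testing. Abelson and Tukey [11] found that a fixed linear contrast loses a logarithmic factor against monotone alternatives. Wei et al. [12] determined the testing radius of the monotone cone. Our lower bound adapts their use of geometric blocks and sparse priors; such blocks go back to Birgé [13]. A term of the form $\sqrt{d\kappa}$ also arises in singular vector estimation [14].

The factor $a^{-2}$ in the sample size is classical for finite classes under label noise [15]. It is also classical that empirical risk minimization (ERM) can be suboptimal on rich classes [16]. To handle all classes with universal constants, we use the decomposition theorem of Bednorz and Martynek [18], which rests on [19].

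## 3 Preliminary

Let $p_P,p_N$ be the class distributions and $p_\theta=\theta p_P+(1-\theta)p_N$. We observe $m\ge2$ independent sets. The $i$-th consists of $n_i$ i.i.d. draws from $p_{\theta_i}$, and $\theta_1\ge\dots\ge\theta_m$. Put $n=\sum_i n_i$ and $\bar\theta=\sum_i n_i\theta_i/n$. The **effective sample size** is
$$V=V(\theta)=\sum_{i=1}^m n_i(\theta_i-\bar\theta)^2\le n/4 .$$
We list the instances set by set as $X_1,\dots,X_n$, with proportions $\vartheta_1\ge\dots\ge\vartheta_n$.

The loss $\ell:\mathbb R\to[0,1]$ is symmetric: $\ell(z)+\ell(-z)=1$. Examples are the zero-one loss with ties counted as $1/2$, which gives the true AUC, and the ramp loss $\min\{1,\max\{0,(1-z)/2\}\}$. For a class $\mathcal F$ of scoring functions, define
$$R_{PN}(f)=\mathbb E_{x\sim p_P,\,x'\sim p_N}\,\ell(f(x)-f(x')),\qquad \mathcal E(f)=R_{PN}(f)-\inf_{\mathcal F}R_{PN}.$$

The same loss is used for training and evaluation. The proof in [1] also needs this, although its statement allows other surrogates. Indeed, Theorem 9 rules out any dimension-free bound on the zero-one excess risk over kernel balls.

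The function $h_f(x,x')=1-2\ell(f(x)-f(x'))$ is antisymmetric and takes values in $[-1,1]$. We extend it bilinearly to signed measures and write $\Delta(f)=h_f(p_P,p_N)$. Thus $\mathcal E(f)=\frac12(\sup_{\mathcal F}\Delta-\Delta(f))$. The affine relation of [1], [4], [5] takes the following form.

**Lemma 1.** For every $\theta\in[0,1]$, $\;h_f(p_P-p_N,p_\theta)=\Delta(f)$.

*Proof.* Antisymmetry gives $h_f(p_P,p_\theta)=(1-\theta)\Delta(f)$ and $h_f(p_N,p_\theta)=-\theta\Delta(f)$. ∎

Throughout, $\epsilon_i$ are independent uniform signs, and $c,C>0$ are universal constants that may change between occurrences. We take $\mathcal F$ countable to avoid measurability questions, so separable classes are represented by dense subclasses. For a bounded set $W$ in Euclidean space, let $\operatorname{rad}(W)=\sup_{w\in W}\|w\|$ and $G(W)=\mathbb E\sup_{w\in W}\langle g,w\rangle$, where $g$ is standard Gaussian. Standard inequalities used by name can be found in [20].

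**Definition 2.** The class has *complexity* $D\ge1$ if, for all points $z,x_1,x_2,\dots$ and all finite vectors $b$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i b_i\epsilon_ih_f(x_i,z)\Big|\le\sqrt D\,\|b\|. \tag{1}$$
It *splits $d$ pairs* if there are distinct points $x_{j,y}$, for $j\le d$ and $y=\pm1$, with this property: for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $h_f(x_{j,\sigma_j},x_{l,-\sigma_l})\ge1/2$ for all $j,l$.

**Proposition 3.**

(a) Let $\ell$ be the zero-one loss, and let the level sets $\{f>t\}$ have VC dimension $d_0\in[2,\infty)$. Then $\mathcal F$ has complexity $Cd_0$ and splits $\lfloor d_0/2\rfloor$ pairs.

(b) Let $\ell$ be $L$-Lipschitz, $K(x,x)\le C_x^2$, and $\|f\|_K\le C_w$ on $\mathcal F$. Then $\mathcal F$ has complexity $\max\{1,(8LC_wC_x)^2\}$. For the ramp loss and the linear kernel on the $C_x$-ball of an infinite-dimensional Hilbert space, the full $C_w$-ball splits $\lfloor4C_w^2C_x^2\rfloor$ pairs.

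*Proof.* (a) We have $h_f(x,z)=\mathbb I[f(x)>f(z)]+\mathbb I[f(x)\ge f(z)]-1$. On a finite set, both indicators are traces of level sets. Dudley's integral and the uniform entropy bound for VC classes, applied to the measure with masses $b_i^2/\|b\|^2$, give (1). Pairing up shattered points gives the second claim.

(b) The function $1-2\ell$ is $2L$-Lipschitz and vanishes at $0$. Contraction and Cauchy–Schwarz therefore bound the left side of (1) by $4L\cdot C_w\cdot2C_x\|b\|$. For the second claim, take orthonormal vectors $e_j$, the points $x_{j,y}=yC_xe_j$, and the weight vector $\sum_j\sigma_je_j/(2C_x)$. ∎

## 4 A Unified Estimator for Ordered Sets

### 4.1 The Unified Formulation

The boundary between sets $i$ and $i+1$ has *depth*
$$s_i=\min\{n_1+\dots+n_i,\ n_{i+1}+\dots+n_m\}.$$
Call a scale $j\ge0$ *occupied* if some depth lies in $[2^j,2^{j+1})$. For $v\ge0$, define
$$\kappa(v)=1+\#\{j\text{ occupied}:2^j\ge v\}.$$
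This depends only on $v$ and the set sizes, and $\kappa(v)\le\min\{m,1+\log_2n\}$. For equal sizes, $\kappa(v)\le2+\log_2m$, and $\kappa(v)$ has order $\log\min\{m,n/v\}$ when $v\le n/4$.

The estimator takes a lower bound $v$ on $V$ as input. The choice $v=0$ is always allowed.

Keep the occupied scales with $2^j\ge\max\{8,v/8\}$, and let $k$ be their number. For each kept $j$, put $s=2^{j-3}$ and
$$A_j=\{4s+1,\dots,5s\},\qquad A'_j=\{5s+1,\dots,6s\}.$$
Let $B_j,B'_j$ be their images under $i\mapsto n+1-i$. All these index sets are disjoint, because $2^j\le n/2$. The remaining indices form a reference set $Q$, with empirical distribution $\hat q$.

Define the unit vectors $b_j=(\mathbf 1_{A_j}-\mathbf 1_{B_j})/\sqrt{2s}$ and the statistics
$$Y_j(f)=\sum_ib_{j,i}\,h_f(X_i,\hat q)=\sqrt{2s}\,\big(1-\hat R_{A_jQ}(f)-\hat R_{QB_j}(f)\big),$$
where $\hat R$ is the empirical pairwise risk. Define $b'_j$ and $Y'_j(f)$ in the same way from $A'_j,B'_j$.

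The first fold proposes a family of nonnegative weights, and the second fold evaluates regret under those weights:
$$W=\{(|Y_j(f)|)_j:f\in\mathcal F\},\qquad \hat L(f)=\sup_{w\in W}\ \sup_{f'\in\mathcal F}\ \langle w,Y'(f')-Y'(f)\rangle. \tag{2}$$
The estimator is any $\hat f\in\mathcal F$ with $\hat L(\hat f)\le\inf_{\mathcal F}\hat L+1$. If $k=0$, it is arbitrary.

These few comparisons retain a constant fraction of $V$, whatever the proportions are.

**Lemma 4.** Let $u_j=\langle b_j,\vartheta\rangle$ and $u'_j=\langle b'_j,\vartheta\rangle$. If $V\ge\max\{v,64\}$, then $u,u'\ge0$ and
$$k\le3\kappa(v),\qquad |Q|\ge V,\qquad \|u\|^2,\|u'\|^2\le V,\qquad\langle u,u'\rangle\ge V/64 .$$

*Proof.* At most three scales satisfy $v/8\le2^j<v$, so $k\le\kappa(v)+2$. The comparisons use $\sum_{j\text{ kept}}2^{j-1}\le n/2$ instances, so $|Q|\ge n/2\ge V$. The vectors $b_j,b'_j$ are orthonormal and orthogonal to $\mathbf 1$, so Bessel's inequality gives the norm bounds.

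For $r\le n/2$, let
$$a_r=\vartheta_r-\vartheta_{n+1-r}=\sum_{i:\,s_i\ge r}(\theta_i-\theta_{i+1}).$$
This sequence is nonnegative and nonincreasing. Centering $\vartheta$ at its median shows that $V\le\sum_ra_r^2$.

If $a_r>0$, let $j$ be the scale of the smallest depth that is at least $r$. Then $r<2^{j+1}$ and $a_r\le a_{2^j}$. Hence
$$V\le\sum_{j\text{ occupied}}2^{j+1}a_{2^j}^2 .$$
The discarded scales contribute at most $4\max\{8,v/8\}\le V/2$. For a kept scale, $u_j,u'_j\ge\sqrt{s/2}\,a_{2^j}$. Therefore $\langle u,u'\rangle\ge\sum_{j\text{ kept}}2^{j-4}a_{2^j}^2\ge V/64$. ∎

### 4.2 Specialization to Common Cases

Table 1 lists $V$ for the scenarios of [1], in the notation used there. All of them have $\kappa\le3$.

**Table 1.** Effective sample sizes, with $a_1=1-\eta_P-\pi_P$ and $a_2=\pi_P-\eta_N$.

| Setting | Proportions | $V$ |
|---|---|---|
| Noisy label | $1-\eta_P,\ \eta_N$ | $(1-\eta_P-\eta_N)^2n_Pn_N/n$ |
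| Positive-unlabeled | $1,\ \pi_P$ | $\pi_N^2n_Pn_U/n$ |
| Multi-instance (i.i.d. model) | $1-\eta_P,\ 0$ | $(1-\eta_P)^2n_Pn_N/n$ |
| Semi-supervised, possibly noisy | $1-\eta_P,\ \pi_P,\ \eta_N$ | $[a_1^2n_Pn_U+a_2^2n_Un_N+(a_1+a_2)^2n_Pn_N]/n$ |

The last row assumes $a_1,a_2\ge0$. This holds when the unlabeled distribution is a mixture of the two labeled ones, as under label flipping. Otherwise the two labeled sets can be used alone, which already recovers the order of [1, Theorem 9].

## 5 Theoretical Analyses

### 5.1 Excess Risk

By Jensen's inequality, (1) remains true when $z$ is replaced by a probability measure $q$. For independent $X_i$ and a fixed vector $b$, let
$$Z=\sup_f\Big|\sum_ib_i\big(h_f(X_i,q)-\mathbb Eh_f(X_i,q)\big)\Big|.$$
Symmetrization and McDiarmid's inequality give
$$\mathbb EZ\le2\sqrt D\|b\|,\qquad\Pr\{Z>2\|b\|(\sqrt D+x)\}\le e^{-x^2}\quad(x\ge0). \tag{3}$$
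We need a uniform version over many weights. It is a Chevet-type inequality, proved by standard generic chaining.

**Lemma 5.** Let $Z$ be a random seminorm on $\mathbb R^k$ such that $\Pr\{Z(w)>2\|w\|(\sqrt D+x)\}\le e^{-x^2}$ for all $w$ and $x\ge0$. For a bounded set $W$ and $t\ge0$, with probability at least $1-e^{-t}$,
$$\sup_{w\in W}Z(w)\le C\big(\sqrt{D+t}\,\operatorname{rad}(W)+G(W)\big).$$

*Proof.* The majorizing measure theorem [17] provides sets $W_j\subseteq W$ with $|W_j|\le2^{2^j}$ and
$$\sup_{w\in W}\sum_{j\ge0}2^{j/2}\operatorname{dist}(w,W_j)\le CG(W).$$
Let $\pi_jw$ be a nearest point to $w$ in $W_j$, and let $j_0$ be the least $j$ with $2^j\ge D+t$. Write
$$w=\pi_{j_0}w+\sum_{j>j_0}(\pi_jw-\pi_{j-1}w).$$
At most $2^{2^{j+1}}$ different vectors occur at level $j$. Apply the tail bound to each with $x=2\cdot2^{j/2}$. The total failure probability is at most $\sum_{j\ge j_0}e^{-2\cdot2^j}\le e^{-t}$. Outside this event, every level-$j$ vector $y$ satisfies $Z(y)\le6\cdot2^{j/2}\|y\|$. Summing over the levels proves the claim. ∎

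**Theorem 6 (Excess Risk of Ordered Sets).** Let $\mathcal F$ have complexity $D$, and suppose $V\ge v$ and $V>0$. Put $\kappa=\kappa(v)$, $\Lambda=\sup_{\mathcal F}|\Delta|$ and $D_\delta=D+\ln(6/\delta)$. With probability at least $1-\delta$, the estimator (2) satisfies
$$\mathcal E(\hat f)\le C\sqrt{\frac{D_\delta}V}+C\min\Big\{\Lambda,\frac{\sqrt{D_\delta\kappa}}{\Lambda V}\Big\}\le C\sqrt{\frac{D_\delta+\sqrt{D_\delta\kappa}}V}.$$

*Proof.* Always $\mathcal E(\hat f)\le\Lambda\le1$. We may therefore assume $V\ge64$ and use Lemma 4.

Condition on $\hat q$, and set $\tilde\Delta(f)=h_f(p_P-p_N,\hat q)$. The coordinates of each $b_j$ and $b'_j$ sum to zero, so
$$Y(f)=\tilde\Delta(f)u+\xi(f),\qquad Y'(f)=\tilde\Delta(f)u'+\xi'(f),$$
where $\xi,\xi'$ are independent centered processes. By (3), the seminorms $Z(w)=\sup_f|\langle w,\xi(f)\rangle|$ and $Z'(w)=\sup_f|\langle w,\xi'(f)\rangle|$ satisfy the hypothesis of Lemma 5.

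Let $\varepsilon=C_0\sqrt{D_\delta/V}$ for a large universal $C_0$. With probability at least $1-\delta$, all of the following hold:

1. $\sup_f|\tilde\Delta(f)-\Delta(f)|\le\varepsilon$.
2. $Z(u')\le\varepsilon\langle u,u'\rangle$.
3. $\sup_f\|\xi(f)\|\le C(\sqrt{D_\delta}+\sqrt k)$.
4. $\mathbb E_gZ(g)\le C\sqrt{D_\delta k}$.
5. $H:=\sup_{w\in W}Z'(w)\le C(\sqrt{D_\delta}\operatorname{rad}(W)+G(W))$.

Item 1 follows from Lemma 1 and two applications of (3) to the reference set, with $q=p_P$ and $q=p_N$. Item 2 follows from (3) and Lemma 4. Item 3 is Lemma 5 for the unit ball. In item 4, the mean is at most $2\sqrt{Dk}$ by (3). Changing $X_i$ in comparison $j$ changes the value by at most $2|b_{j,i}|$, and these squares sum to $4k$, so McDiarmid's inequality applies. Item 5 is Lemma 5, conditionally on the first fold.

If $\Lambda\le4\varepsilon$, there is nothing to prove. Otherwise $\tilde\Lambda=\sup_f|\tilde\Delta(f)|$ lies in $[3\Lambda/4,5\Lambda/4]$. Since $u'\ge0$,
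$$M:=\sup_{w\in W}\langle w,u'\rangle\ge\sup_f|\langle Y(f),u'\rangle|\ge(\tilde\Lambda-\varepsilon)\langle u,u'\rangle\ge\frac{\Lambda V}{128}.$$

Taking coordinatewise absolute values does not increase distances. The Sudakov–Fernique inequality and items 3 and 4 thus give
$$G(W)\le\tilde\Lambda\sqrt V+C\sqrt{D_\delta k},\qquad\operatorname{rad}(W)\le\tilde\Lambda\sqrt V+C(\sqrt{D_\delta}+\sqrt k).$$
As $\Lambda\sqrt V\ge\sqrt{D_\delta}$, item 5 yields $H\le C(\Lambda\sqrt{D_\delta V}+\sqrt{D_\delta k})$.

Every $w\in W$ has $\langle w,u'\rangle\ge0$. Hence, for all $f\in\mathcal F$,
$$\big|\hat L(f)-M\big(\sup\nolimits_{\mathcal F}\tilde\Delta-\tilde\Delta(f)\big)\big|\le2H .$$
It follows that $M(\sup\tilde\Delta-\tilde\Delta(\hat f))\le4H+1$, and so
$$\mathcal E(\hat f)\le\varepsilon+\frac{4H+1}{2M}\le C\sqrt{\frac{D_\delta}V}+C\frac{\sqrt{D_\delta\kappa}}{\Lambda V}.$$
Together with $\mathcal E(\hat f)\le\Lambda$, this proves the first inequality. The second follows from $\min\{x,y\}\le\sqrt{xy}$. ∎

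The rate is $\sqrt{D_\delta/V}$ whenever $\kappa\le D_\delta$ or $\kappa\le\Lambda^2V$. By comparison, the bound of [2] with weights $z_{ij}\ge0$ is its complexity factor times
$$\frac{\sum_{i<j}z_{ij}\sqrt{1/n_i+1/n_j}}{\sum_{i<j}z_{ij}(\theta_i-\theta_j)}\ \ge\ \min_{i<j}\frac{\sqrt{1/n_i+1/n_j}}{\theta_i-\theta_j}.$$
Take $m$ sets of size $n_0$ with proportions equally spaced over $[0,1]$. The right side is $\sqrt{2/n_0}$, whereas $V\ge mn_0/12$. Theorem 6 gains a factor of order $\sqrt m$ with $v=n/12$, and at least $c\sqrt m/(\log m)^{1/4}$ with $v=0$.

### 5.2 Minimax Lower Bound

In this subsection, learners may be randomized and may output any scoring function. Let $\Theta(v)$ be the set of ordered proportion vectors with $V(\theta)\ge v$.

**Lemma 7.** Suppose $\mathcal F$ splits $d\ge1$ pairs. Fix $\theta^\circ\in[0,1]$, $\gamma\in(0,1]$ and a prior on the proportions. Let $t=\vartheta-\theta^\circ\mathbf 1$, and let $t'$ be an independent copy. If
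$$\ln\mathbb E\exp(\gamma^2\langle t,t'\rangle)\le d/128,$$
then every learner has $\mathbb E\,\mathcal E\ge\gamma/16$ for some $p_P,p_N$ and some proportions in the support of the prior.

*Proof.* Let $\mu$ be uniform on the $2d$ points. Draw $\sigma$ uniformly and independently of the proportions, put $s_\sigma(x_{j,y})=y\sigma_j$, and define
$$p_\theta=\big(1+\gamma(\theta-\theta^\circ)s_\sigma\big)\mu .$$
By Lemma 1,
$$\Delta(f)=\gamma h_f(s_\sigma\mu,\mu)=\frac\gamma d\sum_j\sigma_jr_j(f),\qquad r_j(f)=\frac{h_f(x_{j,1},\mu)-h_f(x_{j,-1},\mu)}2\in[-1,1].$$
If $\mu_\pm$ is uniform on $\{s_\sigma=\pm1\}$, then also $\Delta(f)=\frac\gamma2h_f(\mu_+,\mu_-)$. Hence $\sup_{\mathcal F}\Delta\ge\gamma/4$.

Let $P_\sigma$ be the law of the data given $\sigma$. Then
$$\mathrm{KL}(P_\sigma\|\mu^n)\le\ln\int\Big(\frac{dP_\sigma}{d\mu^n}\Big)^2d\mu^n=\ln\mathbb E\prod_i(1+\gamma^2t_it'_i)\le\frac d{128}.$$
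So the mutual information $I$ between $\sigma$ and the output $\hat f$ is at most $d/128$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb E\sum_j\sigma_jr_j(\hat f)\le I+\lambda^2d/2$. Taking $\lambda=1/8$ yields $\mathbb E\Delta(\hat f)\le\gamma/8$. The average excess risk is therefore at least $\gamma/16$. ∎

The next lemma supplies many nearly orthogonal ordered profiles.

**Lemma 8.** Let $v>0$ and $\kappa(v)\ge12$. There are $k_0\ge\kappa(v)/4$ nonnegative unit vectors $e_j\in\mathbb R^n$, with $\|e_j\|_\infty\le(32v)^{-1/2}$, such that:

(a) $\sum_l\langle e_j,e_l\rangle\le8$ for every $j$.

(b) For nonempty $I\subseteq\{1,\dots,k_0\}$, put $t_I=\sqrt{2v/|I|}\sum_{j\in I}e_j$. Either every $t_I$, or every $\mathbf 1-t_I$, is the vector $\vartheta$ of a member of $\Theta(v)$.

*Proof.* At least $\kappa(v)-6$ occupied scales satisfy $2^j\ge32v$. Choose one boundary from each. At least half of these have their depth measured from the same end of the list. We treat the left end; the right end gives the second alternative in (b).

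Let their depths be $L_1<\dots<L_{k_0}$, and put $e_j=\mathbf 1_{\{1,\dots,L_j\}}/\sqrt{L_j}$. Since the scales are distinct, $L_j\ge2^{j-1}\cdot32v$ and $L_l/L_j\ge2^{l-j-1}$ for $l>j$. As $\langle e_j,e_l\rangle=\sqrt{L_j/L_l}$ for $l\ge j$, each row sum is at most $1+2/(1-2^{-1/2})<8$.

The vector $t_I$ is nonincreasing and constant on each set. Its coordinates lie between $0$ and $\sqrt{2v}\sum_jL_j^{-1/2}<1$. It is supported on at most $n/2$ coordinates, so Cauchy–Schwarz gives $V\ge\|t_I\|^2/2\ge v$. ∎

**Theorem 9 (Lower Bound for Ordered Sets).** Suppose $\mathcal F$ splits $d\ge1$ pairs.

(a) For each $\theta$, every learner, even one that knows $\theta$, satisfies $\sup_{p_P,p_N}\mathbb E\,\mathcal E\ge c\min\{1,\sqrt{d/V}\}$.

(b) If $v>0$ and $\Theta(v)\ne\emptyset$, then
$$\mathfrak M(v):=\inf_{\hat f}\ \sup_{\theta\in\Theta(v)}\ \sup_{p_P,p_N}\mathbb E\,\mathcal E(\hat f)\ \ge\ c\min\Bigg\{1,\sqrt{\frac{d+\sqrt{d\kappa(v)}}v}\Bigg\}.$$

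*Proof.* (a) Apply Lemma 7 with a point mass, $\theta^\circ=\bar\theta$ and $\gamma^2=\min\{1,d/(128V)\}$.

(b) Shrinking a member of $\Theta(v)$ toward its mean produces one with $V=v$. Part (a) therefore settles the case $\kappa(v)<12d$.

Otherwise, use Lemma 8. Let $J=\lfloor\sqrt{k_0/d}\rfloor\ge1$ and $s=dJ\ge\sqrt{d\kappa(v)}/4$. Since $sJ\le k_0$, we can form $s$ disjoint groups of $J$ indices. Let $I$ contain one uniform index from each group, chosen independently. Use $\vartheta=t_I$ with $\theta^\circ=0$, or $\vartheta=\mathbf 1-t_I$ with $\theta^\circ=1$, as Lemma 8 permits.

Put $\gamma^2=\min\{1,2^{-12}s/v\}$ and $\lambda=2v\gamma^2/s\le2^{-11}$. Condition on an independent copy $I'$, and let $\omega_j=\sum_{l\in I'}\langle e_j,e_l\rangle$. Then $0\le\omega_j\le8$ and $\sum_j\omega_j\le8s$. Using $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_I\,e^{\gamma^2\langle t_I,t_{I'}\rangle}=\prod_{\text{groups}}\ \frac1J\sum_{j\in\text{group}}e^{\lambda\omega_j}\le e^{16\lambda s/J}\le e^{d/128}.$$
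Lemma 7 gives $\mathfrak M(v)\ge\gamma/16$. This is the claim, since $d\le\sqrt{d\kappa(v)}$. ∎

**Corollary 10 (Minimax Rate).** For the true AUC, every class whose level sets have VC dimension $d\in[2,\infty)$, all set sizes, and every $v>0$ with $\Theta(v)\neq\emptyset$,
$$\mathfrak M(v)\asymp\min\Bigg\{1,\sqrt{\frac{d+\sqrt{d\kappa(v)}}v}\Bigg\}$$
with universal constants. The same holds for the Hilbert ball and ramp loss of Proposition 3(b), with $d=C_w^2C_x^2\ge1$.

*Proof.* The estimator (2) does not depend on $\delta$, so the tail bound in Theorem 6 can be integrated. Combine the result with Theorem 9 and Proposition 3. ∎

In particular, the two-set rate of [1] cannot be improved for kernel balls in general. Any gain must come from more sets or from other classes.

### 5.3 Suboptimality of Fixed Weights

The ERM problems in [1] and [2] combine pairwise risks with weights fixed in advance. This restriction has a cost.

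**Proposition 11.** Let the instance space be $\{\pm1\}$, let $\mathcal F=\{x\mapsto x,\ x\mapsto-x\}$, and use the zero-one loss. Suppose $v>0$ and $\kappa(v)\ge12$. For any fixed weights $z_{ij}\ge0$, not all zero, a minimizer of $\sum_{i<j}z_{ij}\hat R_{ij}$ has worst-case expected excess risk over $\Theta(v)$ at least $c\min\{1,\sqrt{\kappa(v)/v}\}$. In contrast, $\mathfrak M(v)\le C\kappa(v)^{1/4}/\sqrt v$.

*Proof.* Here $h_f(x,x')=\pm(x-x')/2$. So there is a fixed unit vector $b$ such that the rule returns $x\mapsto-x$ whenever $T=\sum_ib_iX_i<0$.

By Lemma 8(a), $\sum_j\langle b,e_j\rangle^2\le8$. Hence some $j$ has $|\langle b,e_j\rangle|\le\sqrt{8/k_0}$. Use the proportions for $I=\{j\}$, with $\theta^\circ\in\{0,1\}$ as above. Take the distributions of Lemma 7 with $s_\sigma(x)=x$ and $\gamma=\min\{1,\sqrt{k_0/v}/48\}$. Then $|\mathbb ET|\le1/12$ and $|\mathbb EX_i|\le1/4$.

The variable $T_0=T-\mathbb ET$ has variance in $[15/16,1]$ and fourth moment at most $7$. Hölder's inequality gives $\mathbb E|T_0|\ge1/3$, so its negative part has mean at least $1/6$. By Cauchy–Schwarz, $\Pr\{T_0<-1/12\}\ge1/144$. On this event the rule incurs excess risk $\gamma/2$. ∎

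## 6 Decomposition for Robust AUC Optimization

We now let $m=2$ and drop every complexity assumption on $\mathcal F$. Define
$$S(J)=\sup_{z,x_1,\dots,x_J}\mathbb E\sup_{f\in\mathcal F}\sum_{i\le J}\epsilon_ih_f(x_i,z),\qquad\rho(J)=\frac{S(J)}J,\qquad\tau(J)=\frac{S(J)}{\sqrt J}.$$
Thus $\rho$ is the worst-case Rademacher complexity.

The function $S$ is nondecreasing and subadditive, with $S(0)=0$. Repeating each point $l$ times and applying the inequalities of Jensen and Khintchine gives $S(lJ)\ge\sqrt{l/2}\,S(J)$. Consequently,
$$\rho(J')\le2\rho(J)\quad\text{and}\quad\tau(J)\le2\tau(J')\qquad\text{for }1\le J\le J'. \tag{4}$$
Also $|h_f-h_{f'}|\le2S(1)$ pointwise for $f,f'\in\mathcal F$.

We use the following special case of the decomposition theorem for empirical processes ([18]; see also [17, Theorem 6.8.3]). We have bounded the Gaussian width by the $\gamma_2$ functional that appears there.

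**Theorem 12 (Bednorz–Martynek).** Let $T\subset\mathbb R^r$ be a finite set of vectors with coordinate sum zero, and let $0\in T$. Let $i_1,\dots,i_J$ be independent uniform indices, and put $B=\mathbb E\sup_{t\in T}|\sum_{l\le J}t_{i_l}|$. There is a map $t\mapsto t'$ such that
$$\sup_{t\in T}\frac1r\|t-t'\|_1\le\frac{CB}J,\qquad G(\{t':t\in T\})\le CB\sqrt{\frac rJ}.$$

Our estimator maximizes the empirical AUC after discarding the parts $t-t'$. These parts can fit the label noise, but their correlation with the signal carries a factor $a$.

**Theorem 13 (Excess Risk of Arbitrary Classes).** Let $a=\theta_1-\theta_2>0$, $n_0=\min\{n_1,n_2\}$, $N=\lceil a^2n_0\rceil$ and $\beta=\theta_1(1-\theta_2)+\theta_2(1-\theta_1)$.

(a) There is a learner with values in $\mathcal F$, not depending on the proportions, such that $\mathbb E\,\mathcal E\le C\rho(N)/\beta$ for all $p_P,p_N$.

(b) Every learner with values in $\mathcal F$, even one that knows the proportions, has $\sup_{p_P,p_N}\mathbb E\,\mathcal E\ge c\rho(N)$.

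In the noisy label case $\theta_1\ge1/2\ge\theta_2$, we have $\beta\ge1/2$, so the minimax excess risk has order $\rho(N)$.

*Proof of (a).* We may assume $S(1)>0$. If $N\le2$, every $f\in\mathcal F$ has $\mathcal E(f)\le S(1)\le2\rho(N)$. So assume $N\ge3$, and put $r=\lfloor n_0/3\rfloor\ge n_0/5$. Then $a^2r\ge N/10$, and $\rho(r)\le10\rho(N)$ by (4).

From disjoint parts of the data, form $r$ reference instances with empirical distribution $\hat q$, $r$ training pairs and $r$ validation pairs. Each pair takes its first entry from set 1 and its second from set 2.

Fix $f_0\in\mathcal F$, and define
$$\bar h_f=h_f-h_{f_0},\qquad\Gamma(f)=\bar h_f(p_P-p_N,\hat q),\qquad\phi_f(x,x')=\bar h_f(x,\hat q)-\bar h_f(x',\hat q).$$
Since $\bar h_{f_0}=0$, we have $\mathbb E\sup_f|\sum_{i\le J}\epsilon_i\bar h_f(x_i,q)|\le2S(J)$ for all points and all probability measures $q$. Lemma 1 and symmetrization give
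$$\mathbb E\sup_f|\Gamma(f)-\Delta(f)+\Delta(f_0)|\le8\rho(r). \tag{5}$$
Condition on $\hat q$. On each pair, $\phi_f$ has mean $a\Gamma(f)$ and is bounded by $4S(1)$. On any $J$ pairs, the expected supremum of its absolute Rademacher sums is at most $4S(J)$.

*Step 1: random orientation.* Draw independent uniform signs $\sigma_i$. Let $U_i$ be the $i$-th training pair, with its entries swapped if $\sigma_i=-1$. We have
$$p_{\theta_1}\otimes p_{\theta_2}-p_{\theta_2}\otimes p_{\theta_1}=a\,(p_P\otimes p_N-p_N\otimes p_P),$$
$$p_{\theta_1}\otimes p_{\theta_2}+p_{\theta_2}\otimes p_{\theta_1}\ge\beta\,(p_P\otimes p_N+p_N\otimes p_P).$$
The conditional mean $\eta_i=\mathbb E[\sigma_i\mid U_i]$ is the density of the first left side with respect to the second, evaluated at $U_i$. Hence $|\eta_i|\le a/\beta$. Antisymmetry of $\phi_f$ gives $\mathbb E[\eta_i\phi_f(U_i)]=a\Gamma(f)$.

*Step 2: one candidate for each $J\le n_0$.* Let $t_f=(\phi_f(U_i))_{i\le r}$. Round these vectors to the grid of mesh $S(1)/n_0$, so that they form a finite set, and subtract their coordinate means. Theorem 12 applies with $B\le10S(J)$, by symmetrization.

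Now add the means back to the vectors $t'$. This increases the Gaussian width by at most $5S(1)\sqrt r\le10\tau(J)\sqrt r$. We obtain vectors $\tilde t_f$, determined by $\hat q$ and the $U_i$, with
$$\|t_f-\tilde t_f\|_1\le Cr\rho(J),\qquad G(\{\tilde t_f\})\le C\sqrt r\,\tau(J).$$
Let $\hat f_J$ maximize $\langle\sigma,\tilde t_f\rangle$. Decompose
$$\langle\sigma,\tilde t_f\rangle-ra\Gamma(f)=\big[\langle\eta,t_f\rangle-ra\Gamma(f)\big]+\langle\eta,\tilde t_f-t_f\rangle+\langle\sigma-\eta,\tilde t_f\rangle.$$
We bound the expected oscillation in $f$ of each term.

- The first is at most $CaS(r)/\beta$, by symmetrization and contraction.
- The second is at most $Car\rho(J)/\beta$, by Hölder's inequality.
- Given the $U_i$, the variables $\sigma_i-\eta_i$ are independent, centered and bounded by $2$. Symmetrization, contraction and comparison with Gaussians bound the third by $C\sqrt r\,\tau(J)$.

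Therefore
$$\mathbb E\big[\sup\nolimits_{\mathcal F}\Gamma-\Gamma(\hat f_J)\big]\le C\,\frac{\rho(r)+\rho(J)}\beta+C\,\frac{\tau(J)}{\sqrt N}. \tag{6}$$

*Step 3: adaptation to $a$.* For $l\ge0$, let $J_l$ be the largest $J\le n_0$ with $\tau(J)\le2^lS(1)$. Let $l^*$ be the least $l$ with $\tau(N)\le2^lS(1)$. Then $J_{l^*}\ge N$. Also $2^{l^*}S(1)\le2\tau(N)$, by minimality if $l^*>0$ and by (4) otherwise. Since $\tau(N)/\sqrt N=\rho(N)$, the right side of (6) at $J_{l^*}$ is at most $C\rho(N)/\beta$.

Put $\zeta=S(1)/\sqrt r$. The learner outputs $\hat f=\hat f_{J_l}$ for the $l$ that maximizes the validation average of $\phi_{\hat f_{J_l}}$ minus $2^l\zeta$. Given everything else, the error $E_l$ of this average is centered, with $\mathbb EE_l^2\le16\zeta^2$. Using $(x-y)_+\le x^2/(4y)$ for $y>0$,
$$a\,\mathbb E\big[\Gamma(\hat f_{J_{l^*}})-\Gamma(\hat f)\big]\le2^{l^*}\zeta+\sum_{l\ge0}\mathbb E(E_l-2^l\zeta)_+\le(2^{l^*}+8)\zeta\le\frac{18\tau(N)}{\sqrt r}.$$
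After division by $a$, this is at most $C\rho(N)$. Combining it with (5) and (6) proves (a).

*Proof of (b).* Let $J=10^8N$. Choose $z,x_1,\dots,x_J$ that attain at least half of $S(J)$, and put
$$\mu_0=\frac1{2J}\sum_i(\delta_{x_i}+\delta_z),\qquad\mu_1=\frac{\mu_0+\delta_z}2 .$$
We have $h_f(x_i,z)=h_f(\delta_{x_i}-\delta_z,\,2\mu_1-\mu_0)$. So for one $\mu\in\{\mu_0,\mu_1\}$, the numbers $\psi_f(i)=h_f(\delta_{x_i}-\delta_z,\mu)$ satisfy
$$\mathbb E\sup_f\sum_i\epsilon_i\psi_f(i)\ge S(J)/6 .$$
For any index set $I$, Jensen's inequality gives $\mathbb E\sup_f\sum_{i\in I}\epsilon_i\psi_f(i)\le2S(|I|)$.

Draw $\sigma\in\{\pm1\}^J$ uniformly, and set
$$p_\theta=\mu+\frac{\theta-\bar\theta}{4J}\sum_i\sigma_i(\delta_{x_i}-\delta_z).$$
These are probability measures, since $\mu\ge\mu_0/2$. Lemma 1 gives $\Delta(f)=\frac1{4J}\sum_i\sigma_i\psi_f(i)$.

A draw from $p_\theta$ can be generated as follows. With probability $1/2$, draw from $2\mu-\mu_0$. Otherwise choose a uniform cell $i$ and a sign with mean $(\theta-\bar\theta)\sigma_i$, and return $x_i$ if the sign is positive and $z$ if it is negative. We reveal all these choices, which can only help the learner.

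Given the assignment of draws to cells, the posterior means $M_i$ of the $\sigma_i$ are independent and symmetric. The conditional mean of $|M_i|$ is the total variation distance between the two possible laws of the signs in cell $i$. Comparing both with uniform signs, Pinsker's inequality bounds it by $(2\sum_{l\in\text{cell }i}(\vartheta_l-\bar\theta)^2)^{1/2}$. Averaging over assignments and using $V\le N$ gives
$$\mathbb E|M_i|\le\sqrt{V/J}\le10^{-4}.$$

Let $I$ include each $i$ with probability $|M_i|$, so that $\mathbb E|I|\le J':=10^4N$. Since $\hat f\in\mathcal F$, symmetry and Jensen's inequality give
$$\mathbb E\sum_i\sigma_i\psi_{\hat f}(i)\le\mathbb E\sup_f\sum_i\epsilon_i|M_i|\psi_f(i)\le2\,\mathbb ES(|I|)\le4S(J')\le\frac{S(J)}{12}.$$
The last two steps use $S(|I|)\le(1+|I|/J')S(J')$ and $S(J)\ge50S(J')$, the latter from (4). Hence $\mathbb E\,\mathcal E\ge S(J)/(96J)\ge c\rho(N)$. ∎

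By (4), $\rho(N)\le2\rho(n_0)/a$. For noisy labels, Theorem 13 is thus never worse, up to a constant, than the worst-case form $\rho(n_0)/a$ of the bounds in [1] and [3].

It can be polynomially better. For the ramp loss and 1-Lipschitz scorers on $[0,1]^p$ with the maximum norm, $h_f(x,z)=f(x)-f(z)$. For $p\ge3$, the entropy integral and a grid of points give the classical order $\rho(J)\asymp_pJ^{-1/p}$. The guarantee improves from $a^{-1}n_0^{-1/p}$ to $a^{-2/p}n_0^{-1/p}$.

ERM does not satisfy Theorem 13. Take $n_1=n_2=n_0$, $a=n_0^{-1/4}$, proportions $(1\pm a)/2$ and the ramp loss. Let $p_P$ and $p_N$ be uniform on $[0,1]$ and $[-1,0]$. Let $\mathcal F$ consist of $\frac12\operatorname{sign}(x)$ and all step functions with rational breakpoints and values $\pm a$. Then $\rho(J)\le2a+J^{-1/2}$, so our learner has expected excess risk $O(n_0^{-1/4})$.

The sign function has $\Delta=1$, and its empirical value of $1-2\hat R_{12}$ is $a+O_P(n_0^{-1/2})$. A step function that separates the two samples has empirical value $2a$. ERM therefore selects a step function with probability tending to one, and its excess risk tends to $1/2$.

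## 7 Conclusion and Future Work

We have sharpened the excess risk theory of weakly supervised AUC optimization in two ways.

1. Ordered contaminated sets are worth $V=\sum_in_i(\theta_i-\bar\theta)^2$ samples. Knowing only their order costs a further factor of order $(1+\kappa/d)^{1/4}$, which is unavoidable and which fixed weights do not attain in general.
2. For every function class, two noisily labeled sets of size $n_0$ are worth $a^2n_0$ samples, even when $a$ is unknown.

The bounds of Theorem 13 match only when $\beta$ is bounded away from zero. For classes outside Corollary 10, we have not determined the rate when both proportions approach the same endpoint. Our guarantees are also purely statistical, and efficient implementations of the two estimators remain open.
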